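\documentclass[11pt,letterpaper]{article}
\usepackage[scale=0.8,centering]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\TA}{T_{\mathrm{AT}}^{(r)}}
\newcommand{\TR}{T_{\mathrm{RT}}^{(r)}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\E}{\mathsf{E}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Almost Quasi-Nonexpansive Thresholding for Arbitrary Closed Sets:\\
Exact Constants and Online Learning in a Union of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projection $T$ onto a closed convex set satisfies
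$\norm{T(z)-a}^2+\norm{z-T(z)}^2\le\norm{z-a}^2$ at every point $a$ of the
set. Set theoretic online learning rests on this inequality, but thresholding
guarantees it only on the subspace that has already been selected. We
determine how nearly it can hold on the whole of an arbitrary closed set
$\Sigma\subset\R^L$, when its first term carries a weight $\rho$ and the
output may combine $r$ points of $\Sigma$. There are three results. First, an
average of $r$ points always achieves $\rho=(r-1)/(r+1)$, and so expands the
distance to each point of $\Sigma$ by a factor of at most $1+1/r$. Neither
constant can be improved in general. Second, $r$ calls to the projection onto
$\Sigma$, combined through a complex relaxation parameter, achieve
$\rho=\cos^{r+1}(\pi/(r+1))$. This is exactly optimal: no black-box
procedure, even a randomized one, which makes $r$ calls and returns a sum of a
bounded number of points of $\Sigma$ does better for all unions of subspaces
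in all dimensions. Third, these constants give the exact worst-case range of
restricted condition numbers for which the thresholded gradient recursion,
with the standard step, competes with every point of a union of subspaces. For
a union of $M$ subspaces of dimension at most $K$, and independent Gaussian
data with input condition number $\kappa$, we obtain a one-pass algorithm
whose mean squared error decays geometrically to a noise floor, with a time
constant of $\mathcal{O}(\kappa^2(K+\ln M))$ samples.
\end{abstract}

\section{Introduction}

Many online learning algorithms alternate between a step toward the newest
data and a mapping that imposes prior knowledge. If the prior is a closed
convex set, the mapping can be the projection onto it. The projection never
moves an estimate away from any point of the set, so it cannot undo the
progress made on the data. The Adaptive Projected Subgradient Method is built
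on this fact \cite{YO}. Sparse vectors, low rank matrices and most other
structured models, however, form unions of subspaces, which are not convex.

Slavakis, Kopsinis, Theodoridis and McLaughlin \cite{SKTM} set out to extend
the fixed point approach to such sets. Their Generalized Thresholding (GT)
mapping has the $K$-sparse vectors as its fixed point set and is
\emph{partially quasi-nonexpansive}. It satisfies
\begin{equation}\label{eq:pyth}
\norm{T(z)-a}^2+\norm{z-T(z)}^2\le\norm{z-a}^2
\end{equation}
for those $a$ which are supported on the $K$ largest components of $z$. Their
convergence theorem therefore assumes that, from some time on, the subspaces
selected by the algorithm contain a common point consistent with the active
data. It does not show that such a subspace is ever found. A global theory
calls for an inequality that holds at \emph{every} point of the model. For
sparse vectors, only the identity satisfies \eqref{eq:pyth} globally. The
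question is then how little of \eqref{eq:pyth} must be given up, and at what
cost.

We answer this question for arbitrary closed sets $\Sigma$. The first term of
\eqref{eq:pyth} receives a weight $\rho<1$, and the output may combine $r$
points of $\Sigma$. Our results are as follows.

First, the best weight available for all sets is $(r-1)/(r+1)$
(Theorem~\ref{thm:AT}). Liu and Barber \cite{LB} found this value for sparse
vectors and low rank matrices, using their orthogonal structure. We show that
no structure is needed. In this sense, no closed set is worse than the set of
sparse vectors.

Second, we count thresholding operations. From $r$ calls to the projection
onto $\Sigma$, or to any GT mapping, an explicit recursion produces the weight
\[
\rho_r:=\cos^{r+1}\frac{\pi}{r+1}\ \ge\ 1-\frac{\pi^2}{2(r+1)}
\]
(Theorem~\ref{thm:RT}). There is no additive error, and no dependence on the
dimension, the set or the input. For every $r$, this weight is optimal among
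black-box procedures whose output is a sum of a bounded number of points of
$\Sigma$, including adaptive, nonlinear and randomized ones
(Theorem~\ref{thm:lower}).

Third, we insert these mappings into an online recursion
(Theorem~\ref{thm:algo}). Under restricted conditioning hypotheses on the
data, with $r$ proportional to the condition number, the recursion converges
globally and tracks a moving target. Nothing is assumed about which subspaces
the iterates select.

Section~\ref{sec:problem} states the problem and reviews earlier work.
Section~\ref{sec:maps} introduces the two mappings and states their
optimality. Section~\ref{sec:algo} treats the online algorithm, and
Section~\ref{sec:cost} its cost. The theorems are proved in the appendices.

\section{Problem Statement and Related Work}\label{sec:problem}

Throughout, $\Sigma$ is a nonempty closed subset of the Euclidean space
$\R^L$, and $r$ is a positive integer. We write $d(z,\Sigma)$ for the distance
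from $z$ to $\Sigma$, and $P_\Sigma(z)$ for a nearest point of $\Sigma$. For a
finite union of subspaces, ties go to the first subspace of a fixed list. The
$r$-fold sum is $\Sigma_r:=\Sigma+\dots+\Sigma$. If $\Sigma$ is a union of
subspaces, then $\Sigma_r$ contains all linear combinations of $r$ points of
$\Sigma$. For example, if $\Sigma$ consists of the $K$-sparse vectors, then
$\Sigma_r$ consists of the $rK$-sparse ones.

The learning task is to estimate $a_*\in\Sigma$ from the stream
\begin{equation}\label{eq:model}
y_i=u_i^\top a_*+v_i,\qquad i=0,1,2,\ldots,
\end{equation}
where the inputs $u_i\ne0$ are known and $v_i$ is noise. In the set theoretic
approach, each datum defines a hyperslab
$S_i:=\{a:|u_i^\top a-y_i|\le\epsilon_i\}$, with $\epsilon_i\ge0$. The prior
will be imposed by a mapping of the following kind.

\begin{definition}[$\rho$-Pythagorean mappings]
Let $\rho\in[0,1]$. A mapping $T:\R^L\to\R^L$ is \emph{$\rho$-Pythagorean} for
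$\Sigma$ if
\begin{equation}\label{eq:def}
\rho\norm{T(z)-a}^2+\norm{z-T(z)}^2\le\norm{z-a}^2,
\qquad\forall z\in\R^L,\ \forall a\in\Sigma.
\end{equation}
\end{definition}

With $x:=T(z)$, expanding the squares shows that \eqref{eq:def} is equivalent
to each of
\begin{align}
(1+\rho)\norm{x-a}^2&\le2\ip{x-a}{z-a},\label{eq:coco}\\
2\ip{a-x}{z-x}&\le(1-\rho)\norm{a-x}^2.\label{eq:conc}
\end{align}
By \eqref{eq:coco}, the mapping is almost quasi-nonexpansive when $\rho$ is
close to $1$:
\begin{equation}\label{eq:lip}
\norm{T(z)-a}\le\Lambda\norm{z-a},\qquad\forall z\in\R^L,\ \forall a\in\Sigma,
\end{equation}
with $\Lambda=2/(1+\rho)$. In particular, $\Sigma\subset\Fix(T)$. The form
\eqref{eq:coco} says more than \eqref{eq:lip}, because it involves only the
component of $z-a$ along the structured vector $x-a$. This matters when there
are fewer measurements than unknowns.

For $\rho=0$, the definition reads $\norm{z-T(z)}\le d(z,\Sigma)$. This holds
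for $P_\Sigma$. For $K$-sparse vectors it also holds for every GT mapping,
which keeps the $K$ largest components and moves each of the others toward
zero without changing its sign. For $\rho=1$, \eqref{eq:conc} is affine in
$a$, so $T$ must fix the convex hull of $\Sigma$. For sparse vectors this hull
is $\R^L$. We ask for the largest $\rho$ that can be guaranteed with $r$ terms
in the output, and for the largest that can be guaranteed with $r$ calls to
$P_\Sigma$.

The constant in \eqref{eq:lip} is the restricted Lipschitz constant of
\cite{TAG}. For the projection onto a general set, the available bound is $2$.
Accordingly, the analyses of projected gradient descent on general models in
\cite{Blu,GD} require a restricted condition number below $2$. For sparse
vectors, keeping more than $K$ components removes this restriction
\cite{JTK,SL}. The closest earlier work is that of Liu and Barber \cite{LB},
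whose \emph{relative concavity} is the least admissible value of $(1-\rho)/2$
in \eqref{eq:conc}. They show that it governs iterative thresholding, and they
find its optimal value for sparse vectors and low rank matrices. Hard
thresholding to $rK$ components, for comparison, gives only
$\rho=1-r^{-1/2}$.

For general sets, \eqref{eq:def} has appeared in statistical aggregation.
Audibert's star estimator \cite{Aud} combines two points and satisfies it with
$\rho=1/18$ \cite{LRS}. Theorem~\ref{thm:AT} shows that the optimal two-point
constant is $1/3$. The functional in Definition~\ref{def:AT} is the
$Q$-aggregation functional \cite{DRZ}, with a particular parameter and
restricted to uniform weights on $r$ points. The constant $1+1/r$, with the
simplex as an extremal example, occurs for core-sets of smallest enclosing
balls \cite{BC}. There the largest distance is controlled, whereas
\eqref{eq:lip} controls each distance separately.

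A $0$-Pythagorean mapping is a weak proximal oracle in the sense of
\cite{AHHL,Gar}. Averaging its outputs minimizes one fixed smooth, strongly
convex loss at a linear rate, and Garber \cite{Gar} shows that such methods
cannot be accelerated. Those results determine orders of complexity for
approximate minimization. Our lower bound hides points in a chain of equal
inner products, as in \cite{Gar} and following \cite{NY}, and uses a random
rotation as in \cite{WS}. Matching a method to its worst case through a Gram
matrix is an idea from performance estimation \cite{DT}. We are not aware of
an earlier appearance of the mapping of Definition~\ref{def:RT}, or of the
exact constants for general sets.

\section{The Averaged and the Rotating Thresholding Mappings}\label{sec:maps}

\begin{definition}[Averaged Thresholding (AT)]\label{def:AT}
Given $z\in\R^L$, choose $b_1,\ldots,b_r\in\Sigma$ which minimize
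\begin{equation}\label{eq:F}
F(b_1,\ldots,b_r):=\Bigl\|\sum_{i=1}^r(b_i-z)\Bigr\|^2
+\sum_{i=1}^r\norm{b_i-z}^2,
\end{equation}
and set $\TA(z):=\frac1r\sum_{i=1}^rb_i$.
\end{definition}

A minimizer exists because $\Sigma$ is closed and $F$ is coercive. The second
term of $F$ keeps the points near $z$, and the first makes their errors
cancel.

\begin{theorem}[The optimal constant for $r$ terms]\label{thm:AT}\mbox{}
\begin{enumerate}
\item For every $\Sigma$, the mapping $\TA$ is $\frac{r-1}{r+1}$-Pythagorean.
Hence it satisfies \eqref{eq:lip} with $\Lambda=1+1/r$.
\item If $\Sigma$ is a union of subspaces, then $\TA(\R^L)\subset\Sigma_r$ and
$\Fix(\TA)=\Sigma$.
\item For every $\varepsilon>0$, an average of $r$ points of $\Sigma$ which
satisfies \eqref{eq:lip} with $\Lambda=1+1/r+\varepsilon$ can be computed with
at most $1+r+r^2/(2\varepsilon)$ calls to $P_\Sigma$.
\item For every $\Lambda<1+1/r$, there is a union $\Sigma$ of $r+1$ lines for
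which no mapping into $\Sigma_r$ satisfies \eqref{eq:lip}. Moreover, as shown
in \cite{LB}, if $\Sigma$ is the set of $K$-sparse vectors and $L\ge(r+1)K$,
then no mapping into $\Sigma_r$ is $\rho$-Pythagorean with
$\rho>\frac{r-1}{r+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:AT}.
\end{proof}

The second mapping requires no optimization. It uses a given thresholding rule
exactly $r$ times.

\begin{definition}[Rotating Thresholding (RT)]\label{def:RT}
Let $P$ be any $0$-Pythagorean mapping for $\Sigma$. Define the scalars
\[
\varphi:=\frac{\pi}{r+1},\qquad \tau:=e^{\mathrm{i}\varphi}\cos\varphi,
\qquad d_j:=\tau^{j-1}(1-\tau),\qquad \pi_j:=\frac{\re d_j}{1+\rho_r},
\]
with $\tau^0:=1$. Given $z\in\R^L$, set $w_0:=z\in\mathbb{C}^L$, and for
$j=1,\ldots,r$ compute
\begin{equation}\label{eq:RT}
z_j:=\re\Bigl(\frac{w_{j-1}}{d_j}\Bigr),\qquad b_j:=P(z_j),\qquad
w_j:=w_{j-1}-d_jb_j.
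\end{equation}
The output is $\TR(z):=\sum_{j=1}^r\pi_jb_j$.
\end{definition}

For $r=1$ this is $P$ itself. For $r=2$ it is
$\frac23P(z)+\frac13P(2z-P(z))$, and $\rho_2=1/8$.

The idea is to follow the residual. The mapping $P$ may move $z$ away from
$a\in\Sigma$, but $z-P(z)$ is never farther from $0$ than $z$ is from $a$.
Thus we can remove the unknown $a$ from one real component of a complex vector
without increasing the error. This keeps $w_j$ within $\norm{z-a}$ of
$\tau^ja$, for all $a\in\Sigma$ at once. Each step projects the coefficient of
$a$ onto a slightly rotated line of the complex plane, and after $r$ steps the
coefficient has travelled from $1$ almost to $-1$. The planar fact used here,
that many small projections produce a nearly lossless rotation, is familiar
from chains of polarizers and from quantum measurement \cite{AV}.

\begin{theorem}[The constant for $r$ calls]\label{thm:RT}\mbox{}
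\begin{enumerate}
\item The weights $\pi_j$ are positive and sum to one, and $\TR$ is
$\rho_r$-Pythagorean for $\Sigma$.
\item Let $p:\R^L\to\R\cup\{+\infty\}$ be a proper penalty function, convex or
not, and let $\lambda>0$. In \eqref{eq:RT}, take instead for $b_j$ a
minimizer, assumed to exist, of
$\frac12\norm{b-z_j}^2+\lambda\re(1/d_j)\,p(b)$. Then $x:=\sum_j\pi_jb_j$
satisfies
\[
\rho_r\norm{x-a}^2+\norm{z-x}^2+2\lambda\sum_{j=1}^r\pi_jp(b_j)
\le\norm{z-a}^2+2\lambda p(a),\qquad\forall a\in\R^L.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:RT}.
\end{proof}

An \emph{$r$-call procedure} receives $z\in\R^L$, evaluates $P_\Sigma$ at no
more than $r$ points of its choice, and returns $x\in\R^L$. It has no other
access to $\Sigma$. Its queries and its output may be arbitrary measurable
functions of $z$, of the earlier answers and of a random seed. Some
restriction on the output is needed, since $x=z$ always satisfies
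\eqref{eq:def}. We only require $x\in\Sigma_m$ for a fixed $m$, which may be
much larger than $r$.

\begin{theorem}[Optimality of RT]\label{thm:lower}
Let $r,m\ge1$, $\rho\in(\rho_r,1]$ and $\delta\in(0,1)$. For all sufficiently
large $L$, there is a random triple $(\Sigma,z,a)$, where $\Sigma\subset\R^L$
is a finite union of subspaces and $a\in\Sigma$, such that the output $x$ of
every $r$-call procedure obeys
\[
\operatorname{Prob}\bigl\{x\in\Sigma_m\ \text{and}\
\rho\norm{x-a}^2+\norm{z-x}^2\le\norm{z-a}^2\bigr\}\le\delta.
\]
The set $\Sigma$ consists of $r+1$ lines and the $K$-sparse vectors, with $K$
independent of $L$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{The Online Algorithm and Its Properties}\label{sec:algo}

\begin{algo}\label{algo}
Given a mapping $T$, a step $\mu>0$, differentiable losses $\Theta_n$ and any
$a_0\in T(\R^L)$, compute
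\begin{equation}\label{eq:algo}
a_{n+1}:=T\bigl(a_n-\mu\nabla\Theta_n(a_n)\bigr),\qquad n=0,1,2,\ldots
\end{equation}
\end{algo}

For a window $\mathcal{J}_n$ of $q$ indices, take
\begin{equation}\label{eq:slab}
\Theta_n(a):=\frac1{2q}\sum_{i\in\mathcal{J}_n}d^2(a,S_i).
\end{equation}
Then the argument of $T$ in \eqref{eq:algo} is
$a_n+\mu\bigl(\frac1q\sum_{i\in\mathcal{J}_n}P_{S_i}(a_n)-a_n\bigr)$. This is
the recursion of \cite{SKTM}, with fixed weights, a constant step, and $T$ in
place of GT. The next three assumptions are alternatives. In each of them,
$0<\alpha\le\beta$ and $\kappa:=\beta/\alpha$.

\begin{assumption}\label{ass}\mbox{}
\begin{enumerate}
\item (General losses.) For all $n$, all $x,x'\in T(\R^L)$ and all
$a\in\Sigma$,
\begin{align*}
\Theta_n(x')&\le\Theta_n(x)+\ip{\nabla\Theta_n(x)}{x'-x}
+\tfrac\beta2\norm{x'-x}^2,\\
\Theta_n(a)&\ge\Theta_n(x)+\ip{\nabla\Theta_n(x)}{a-x}
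+\tfrac\alpha2\norm{a-x}^2.
\end{align*}
\item (Deterministic inputs.) The losses are \eqref{eq:slab}. There is a union
of subspaces $\mathcal{S}\supset\Sigma$ such that
$T(\R^L)\subset\mathcal{S}_r$, and the matrices
$G_n:=\frac1q\sum_{i\in\mathcal{J}_n}u_iu_i^\top/\norm{u_i}^2$ satisfy
\[
\alpha\norm{x}^2\le x^\top G_nx\le\beta\norm{x}^2,
\qquad\forall x\in\mathcal{S}_{2r+1},\ \forall n.
\]
One may take $\mathcal{S}=\Sigma$ for AT, and for RT with $P=P_\Sigma$,
whenever $\Sigma$ is a union of subspaces. For RT built on a GT rule with at
most $K'$ nonzero outputs, one may take the $K'$-sparse vectors.
\item (Gaussian data, one pass.) The set $\Sigma$ is a union of $M$ subspaces
of dimension at most $K$, where $K\ge1$. The windows $\mathcal{J}_n$ are
consecutive disjoint blocks of length $q$, and
$\Theta_n(a):=\frac1{2q}\sum_{i\in\mathcal{J}_n}(y_i-u_i^\top a)^2$. In
\eqref{eq:model}, all the $u_i$ and $v_i$ are independent,
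$v_i\sim\mathcal{N}(0,\sigma^2)$, and $u_i\sim\mathcal{N}(0,C_n)$ for
$i\in\mathcal{J}_n$. The unknown covariances satisfy
$\alpha I\preceq C_n\preceq\beta I$, and $a_0$ is deterministic.
\end{enumerate}
\end{assumption}

\begin{theorem}[Properties of Algorithm~\ref{algo}]\label{thm:algo}\mbox{}
\begin{enumerate}
\item Let Assumption~\ref{ass}.1 hold, let $\mu=1/\beta$, and let $T$ be
$(1-1/\kappa)$-Pythagorean. Then
\begin{equation}\label{eq:regret}
\sum_{n=0}^{N-1}\bigl(\Theta_n(a_{n+1})-\Theta_n(a)\bigr)
\le\frac{\beta-\alpha}{2}\norm{a_0-a}^2,\qquad\forall N,\ \forall a\in\Sigma.
\end{equation}
\item Conversely, let $\mu=1/\beta$, and suppose that $T$ is not
$(1-1/\kappa)$-Pythagorean. Then there are quadratic losses satisfying
Assumption~\ref{ass}.1, an initial point, and an $a\in\Sigma$, for which the
sum in \eqref{eq:regret} grows linearly in $N$.
\item Let Assumption~\ref{ass}.2 hold, let $\mu=2/(\alpha+\beta)$, and let $T$
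be $\rho$-Pythagorean. For any sequence of targets $a_{*,n}\in\Sigma$,
\begin{equation}\label{eq:track}
\norm{a_{n+1}-a_{*,n+1}}\le\theta\norm{a_n-a_{*,n}}
+\frac{4\nu_n}{\sqrt\beta}+\norm{a_{*,n+1}-a_{*,n}},
\end{equation}
where
\[
\theta:=\frac{2}{1+\rho}\cdot\frac{\kappa-1}{\kappa+1},\qquad
\nu_n^2:=\frac1q\sum_{i\in\mathcal{J}_n}
\frac{(|y_i-u_i^\top a_{*,n}|+\epsilon_i)^2}{\norm{u_i}^2}.
\]
We have $\theta<1$ for $\TA$ if $\kappa<2r+1$, and for $\TR$ if
$\kappa+1<8(r+1)/\pi^2$.
\item Let Assumption~\ref{ass}.3 hold. Take $T=\TR$ with $P=P_\Sigma$ and
$r=\lceil40\kappa\rceil$, $\mu=1/(4\beta)$, and $q\ge16r(K+\ln M)$. Then
\[
\E\norm{a_n-a_*}^2\le\Bigl(1-\frac1{8\kappa}\Bigr)^n\norm{a_0-a_*}^2
+\frac{19\,\sigma^2r(K+\ln M)}{\alpha q}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:algo}.
\end{proof}

The loss in \eqref{eq:regret} is measured after the update, like the a
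posteriori error of an adaptive filter. Parts 1 and 2 adapt the argument of
\cite{LB} to a sequence of losses. They show that $\rho$ is precisely the
quantity which decides whether the recursion can stall. In part 3, if
$\theta<1$, the target is fixed, and $v_i=\epsilon_i=0$, then the whole
sequence converges geometrically to $a_*$ from every initial point.

Call $T$ \emph{reliable} if, with $\mu=1/\beta$, \eqref{eq:regret} holds for
all losses satisfying Assumption~\ref{ass}.1 and all initial points. By parts
1 and 2, this happens exactly when $T$ is $(1-1/\kappa)$-Pythagorean.
Theorems~\ref{thm:AT}--\ref{thm:lower} therefore give the following.

\begin{corollary}\mbox{}
\begin{enumerate}
\item Every closed union of subspaces admits a reliable mapping into
$\Sigma_r$ if and only if $\kappa\le(r+1)/2$.
\item There is a deterministic $r$-call procedure which defines a reliable
mapping into $\Sigma_r$, for every finite union of subspaces in every
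dimension, if and only if
\[
\kappa\le\frac{1}{1-\cos^{r+1}(\pi/(r+1))}.
\]
\end{enumerate}
\end{corollary}

\section{Computational Complexity}\label{sec:cost}

Table~\ref{tab} compares the two constants. For large $r$, counting calls
instead of terms costs a factor of $\pi^2/4$ in $r$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
 & $r=1$ & $r=2$ & $r=3$ & $r=5$ & $r\to\infty$\\
\midrule
$r$ terms (AT) & $0$ & $1/3$ & $1/2$ & $2/3$ & $1-2/r+\mathcal{O}(r^{-2})$\\
$r$ calls (RT) & $0$ & $1/8$ & $1/4$ & $27/64$ &
$1-\pi^2/(2r)+\mathcal{O}(r^{-2})$\\
\bottomrule
\end{tabular}
\caption{The largest $\rho$ that can be guaranteed for all unions of
subspaces.}\label{tab}
\end{table}

Since $\TR(z)=\re(z-w_r)/(1+\rho_r)$, the points $b_j$ need not be stored.
Apart from its $r$ calls, RT uses $\mathcal{O}(rL)$ operations and
$\mathcal{O}(L)$ memory. In Theorem~\ref{thm:algo}.4, the gradient is
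accumulated as the data arrive, and $q\ge r$. The algorithm thus uses
$\mathcal{O}(L)$ memory and, on average, $\mathcal{O}(L)$ operations and at
most one projection per sample.

The results have some limits. They count calls to $P_\Sigma$, which is itself
expensive for some models. The estimates lie in $\Sigma_r$, although one more
projection returns a point of $\Sigma$ and at most doubles the error. Finally,
the optimality claims concern the mappings and the recursion \eqref{eq:algo}.
For a single fixed loss, the methods of \cite{AHHL,Gar} use fewer calls in
total. For sparse vectors, multistage mirror descent \cite{JKT} has a better
dependence on the conditioning than Theorem~\ref{thm:algo}.4.

\section{Conclusions}

The basic inequality of convex projection extends to every closed set, with a
loss of order $1/r$, once the output may combine $r$ points. We found the
exact worst-case loss, both for $r$ terms and for $r$ thresholding operations.
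The resulting inequality holds on the whole union of subspaces. It therefore
gives online convergence and tracking guarantees from conditions on the data,
without assuming that the correct subspace has been identified.

\appendix

\section{Proof of Theorem~\ref{thm:AT}}\label{app:AT}

Fix $z$, points $b_1,\ldots,b_r\in\Sigma$ with mean $x$, and $a\in\Sigma$. Put
$s:=\sum_j(b_j-z)=r(x-z)$. Replacing $b_i$ by $a$ changes $F$ by
\begin{equation}\label{eq:swap}
D_i:=2\ip{s}{a-b_i}+\norm{a-b_i}^2+\norm{a-z}^2-\norm{b_i-z}^2
=2\ip{s+a-z}{a-b_i}.
\end{equation}
Since $s+a-z=r(x-a)-(r+1)(z-a)$, averaging over $i$ gives
\begin{equation}\label{eq:avg}
\frac1{2r}\sum_{i=1}^rD_i=(r+1)\ip{x-a}{z-a}-r\norm{x-a}^2.
\end{equation}

\begin{enumerate}[leftmargin=0pt,itemindent=20pt]
\item At a minimizer of $F$, every $D_i$ is nonnegative. Then \eqref{eq:avg}
gives \eqref{eq:coco} with $1+\rho=2r/(r+1)$.

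\item The inclusions $\TA(\R^L)\subset\Sigma_r$ and $\Sigma\subset\Fix(\TA)$
are immediate. Suppose that $\TA(z)=z$, so that $s=0$. Taking
$a=tb_i\in\Sigma$ in \eqref{eq:swap} gives
$(t-1)(t\norm{b_i}^2-\ip{z}{b_i})\ge0$ for all real $t$. Hence
$\norm{b_i}^2=\ip{z}{b_i}$, and $\norm{z-b_i}^2=\norm{z}^2-\ip{z}{b_i}$. The
right side has mean zero over $i$, so $z=b_i\in\Sigma$.

\item Put $d:=d(z,\Sigma)$, and start from $b_1=\dots=b_r=P_\Sigma(z)$. With
the other points fixed, completing the square shows that the best value of
$b_i$ is $P_\Sigma\bigl(z-\frac12\sum_{j\ne i}(b_j-z)\bigr)$. Compute these
$r$ candidates. If one of them lowers $F$ by more than $2\varepsilon rd^2$,
make that replacement and repeat. Otherwise stop.

If $d=0$, the output is $z$ and there is nothing to prove. Otherwise $F$
starts at $(r^2+r)d^2$ and is always at least $rd^2$, so there are at most
$r/(2\varepsilon)$ replacements. This gives the number of calls. At the end,
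$D_i\ge-2\varepsilon rd^2$ for every $i$ and every $a\in\Sigma$. Since
$d\le\norm{z-a}$, \eqref{eq:avg} shows that $t:=\norm{x-a}/\norm{z-a}$
satisfies $t^2\le(1+1/r)t+\varepsilon$. Therefore $t\le1+1/r+\varepsilon$.

\item Let $p_0,\ldots,p_r\in\R^r$ be unit vectors with $\ip{p_i}{p_j}=-1/r$
for $i\ne j$. For $H>0$, let $\Sigma\subset\R^{r+1}$ be the union of the lines
spanned by the vectors $(p_i,H)$, and let $z:=(0,H)$. Any $x\in\Sigma_r$ lies
in the span of the lines other than the $i$-th, for some $i$. It is then
orthogonal to $(p_i,1/(rH))$. For $a:=(p_i,H)$, we get
\[
\norm{z-a}=1,\qquad\norm{x-a}\ge\frac{1+1/r}{\sqrt{1+(rH)^{-2}}},
\]
and the last quantity exceeds $\Lambda$ when $H$ is large.

For completeness, we prove the bound of \cite{LB}. Let $z$ be the indicator
vector of $(r+1)K$ coordinates. An $rK$-sparse output $x$ vanishes on $K$ of
them. Let $a$ equal $t$ on these $K$ coordinates and $0$ elsewhere. Then
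\eqref{eq:coco} and $\ip{x}{z}\le\sqrt{rK}\norm{x}$ give
\[
K\bigl(2t-(1-\rho)t^2\bigr)\le2\ip{x}{z}-(1+\rho)\norm{x}^2
\le\frac{rK}{1+\rho},\qquad\forall t\in\R.
\]
This excludes $\rho=1$. Taking $t=1/(1-\rho)$ yields $\rho\le(r-1)/(r+1)$.
\qed
\end{enumerate}

\section{Proof of Theorem~\ref{thm:RT}}\label{app:RT}

We have $1-\tau=-\mathrm{i}e^{\mathrm{i}\varphi}\sin\varphi$ and
$r\varphi=\pi-\varphi$. Hence, for $1\le j\le r$,
\[
\re\frac1{1-\tau}=1,\qquad
\re d_j=\cos^{j-1}\varphi\,\sin\varphi\,\sin j\varphi>0,\qquad
\re\tau^r=-\rho_r.
\]
Since $\sum_jd_j=1-\tau^r$, the weights $\pi_j$ are positive and sum to one.
Bernoulli's inequality also gives
$\rho_r\ge1-(r+1)(1-\cos\varphi)\ge1-\pi^2/(2(r+1))$.

Fix $a\in\R^L$ and put $E_j:=w_j-\tau^ja\in\mathbb{C}^L$. Then $E_0=z-a$ and
$E_j=E_{j-1}-d_j(b_j-a)$. The real part of $E_{j-1}/d_j$ is $z_j-a$, because
$\re(\tau^{j-1}/d_j)=1$. The vector $E_j/d_j$ has real part $z_j-b_j$, and the
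same imaginary part as $E_{j-1}/d_j$. Therefore
\begin{equation}\label{eq:step}
\norm{E_{j-1}}^2-\norm{E_j}^2
=|d_j|^2\bigl(\norm{z_j-a}^2-\norm{z_j-b_j}^2\bigr).
\end{equation}
With $x:=\sum_j\pi_jb_j$, we have $\re E_r=(z-a)-(1+\rho_r)(x-a)$. Thus
\[
\norm{E_0}^2-\norm{\re E_r}^2
=(1+\rho_r)\bigl(\norm{z-a}^2-\norm{z-x}^2-\rho_r\norm{x-a}^2\bigr).
\]
Summing \eqref{eq:step} and using $\norm{\re E_r}\le\norm{E_r}$, we obtain
\begin{equation}\label{eq:master}
\norm{z-a}^2-\norm{z-x}^2-\rho_r\norm{x-a}^2\ge
\sum_{j=1}^r\frac{|d_j|^2}{1+\rho_r}
\bigl(\norm{z_j-a}^2-\norm{z_j-b_j}^2\bigr).
\end{equation}

\begin{enumerate}[leftmargin=0pt,itemindent=20pt]
\item If $a\in\Sigma$ and $P$ is $0$-Pythagorean, every term on the right of
\eqref{eq:master} is nonnegative.
\item We may assume $p(a)<\infty$. By the choice of $b_j$, the $j$-th bracket
in \eqref{eq:master} is at least $2\lambda\re(1/d_j)(p(b_j)-p(a))$. Since
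$|d_j|^2\re(1/d_j)=\re d_j$, the right side is at least
$2\lambda\bigl(\sum_j\pi_jp(b_j)-p(a)\bigr)$. \qed
\end{enumerate}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct $r+1$ lines such that no combination of the first $r$ is an
acceptable output. We then hide them so that each call reveals at most the
next line. Put $N:=r+1$, $c:=\rho^{1/N}$ and $\gamma_j:=c^{-2j}$. The
hypothesis $\rho>\rho_r$ means that $c>\cos(\pi/N)$.

\begin{enumerate}[leftmargin=0pt,itemindent=20pt]
\item \emph{A quadratic form.} For real $s_0,\ldots,s_N$ with $s_N=-s_0$, we
have the discrete Wirtinger inequality (cf.\ \cite{FTT})
\[
\sum_{j=1}^Ns_js_{j-1}\le\cos\frac{\pi}{N}\,\sum_{j=1}^Ns_j^2.
\]
Indeed, the map $(s_1,\ldots,s_N)\mapsto(s_0,\ldots,s_{N-1})$ is orthogonal
and its $N$-th power is $-I$, so its eigenvalues have real part at most
$\cos(\pi/N)$. Substitute $p_j=c^js_j$. For every nonzero sequence with
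$p_N=-\rho p_0$, we obtain
\[
\sum_{j=1}^N\gamma_jp_j(p_j-p_{j-1})
=\sum_{j=1}^Ns_j^2-\frac1c\sum_{j=1}^Ns_js_{j-1}>0.
\]
The term $j=N$ on the left vanishes if $p_N=0$ or $p_N=p_r$. Consequently,
$Q(p):=\sum_{j=1}^r\gamma_jp_j(p_j-p_{j-1})$ satisfies
\begin{equation}\label{eq:Q}
Q(p)>0\quad\text{if $p_0=0$ and $p\ne0$, or if $p_0=-1$ and $p_r=\rho$.}
\end{equation}

\item \emph{A configuration of vectors.} Let $\Gamma$ be the $r\times r$
matrix with $\Gamma_{jj}=2\gamma_j$ and $\Gamma_{ij}=\gamma_{\max\{i,j\}}$ for
$i\ne j$. For $\omega\in\R^r$, put $t_j:=\omega_1+\dots+\omega_j$ and
$t_0:=0$. Then $\omega^\top\Gamma\omega=2\sum_j\gamma_j\omega_jt_j=2Q(t)$, so
$\Gamma$ is positive definite by \eqref{eq:Q}. Choose
$\xi_1,\ldots,\xi_r\in\R^{N}$ with Gram matrix $\Gamma$. Choose
$\zeta\in\R^{N}$ outside their span, with $\ip{\xi_j}{\zeta}=\gamma_j$ for all
$j$. If $t_r=1$ and $e:=\sum_j\omega_j\xi_j$, then \eqref{eq:Q}, applied to
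$p_j:=(1+\rho)t_j-1$, gives
\begin{equation}\label{eq:viol}
(1+\rho)\norm{e}^2-2\ip{e}{\zeta}=2\sum_{j=1}^r\gamma_j\omega_jp_j
=\frac{2Q(p)}{1+\rho}>0.
\end{equation}

Put $\xi_N:=0$. For $H>0$, define a basis of $\R^{N+1}$ by $h_0:=(0,H)$ and
$h_k:=(\xi_k-\zeta,H)$, $1\le k\le N$. For $k\ge1$, we have
$\norm{h_k}^2=\norm{\zeta}^2+H^2$ and $\ip{h_0}{h_k}=H^2$. For $1\le i<k$, we
have $\ip{h_i}{h_k}=\norm{\zeta}^2+H^2-\gamma_i$. Define
\[
\Psi(x):=\rho\norm{x-h_N}^2+\norm{h_0-x}^2-\norm{h_0-h_N}^2.
\]
Then $\Psi\bigl(\sum_{j\le r}\omega_jh_j\bigr)=f(\omega)+(1+\rho)H^2(t_r-1)^2$,
where $f$ is a coercive quadratic independent of $H$. On the hyperplane
$t_r=1$, the function $f$ equals the left side of \eqref{eq:viol}. The compact
set $\{f\le0\}$ therefore misses this hyperplane. Hence we can fix $H$ so
large that $\Psi>0$ on $\spn\{h_1,\ldots,h_r\}$.

The minimum of $\Psi$ on this span depends continuously on the positive
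definite Gram matrix of $h_0,\ldots,h_N$. Add $k\eta$ to the diagonal entry
$\norm{h_k}^2$, for each $k$ and a small $\eta>0$. Replace the vectors by a
basis of $\R^{N+1}$ with the new Gram matrix, and define $\Psi$ from this
basis. We now have:
\begin{enumerate}
\item[(P1)] for $0\le i<k\le N$, the number $\ip{h_i}{h_k}$ depends only on
$i$;
\item[(P2)] $\norm{h_1}<\norm{h_2}<\dots<\norm{h_N}$;
\item[(P3)] $\Psi>0$ on $\spn\{h_1,\ldots,h_r\}$.
\end{enumerate}
Let $f_0,\ldots,f_N$ be the Gram--Schmidt orthonormalization of
$h_0,\ldots,h_N$. By (P1),
\begin{equation}\label{eq:chain}
h_k-h_j\in\spn\{f_j,\ldots,f_N\},\qquad1\le j<k\le N.
\end{equation}

\item \emph{The random instance and the calls.} Put $B:=2N/\sqrt\delta$, and
fix an integer $K$ with
\begin{equation}\label{eq:K}
\sqrt K>B\max_{1\le j<k\le N}\frac{\norm{h_k-h_j}}{\norm{h_k}-\norm{h_j}}.
\end{equation}
Let $L\ge\max\{K,2N\}$, and let $U$ be a uniformly distributed
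$L\times(N+1)$ matrix with orthonormal columns. Let $\Sigma$ consist of the
$K$-dimensional coordinate subspaces, followed by the lines $\R Uh_k$,
$1\le k\le N$. Set $z:=Uh_0$ and $a:=Uh_N$.

We may assume that the procedure makes exactly $r$ calls. Consider a
\emph{modified run}, in which call $j$ is answered as if the lines with $k>j$
were absent. Denote its queries by $z_1,\ldots,z_r$ and its output by $z_N$.
Each $z_j$ is a function of the seed and of $Uf_0,\ldots,Uf_{j-1}$. Given
these, each $Uf_k$ with $k\ge j$ is uniform on the unit sphere of a subspace
of dimension $L-j\ge L/2$. The conditional mean of $\ip{z_j}{Uf_k}^2$ is thus
at most $2\norm{z_j}^2/L$. By Markov's inequality and a union bound, with
probability at least $1-2N^2/B^2=1-\delta/2$,
\begin{equation}\label{eq:good}
\sum_{k=j}^N\ip{z_j}{Uf_k}^2\le\frac{B^2\norm{z_j}^2}{L},\qquad1\le j\le N.
\end{equation}

On this event, the modified run is the true run. To see this, suppose that a
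line with index $k>j$ is one of the subspaces nearest to a query $z_j\ne0$.
Let $\ell_i:=|\ip{z_j}{Uh_i}|/\norm{h_i}$ be the length of the projection of
$z_j$ onto line $i$. A nearest subspace has the longest projection. Hence
$\ell_k\ge\ell_j$, and comparison with the $K$ largest coordinates gives
$\ell_k\ge\sqrt{K/L}\,\norm{z_j}$. By (P2), \eqref{eq:chain} and
\eqref{eq:good},
\[
\sqrt{K/L}\,\norm{z_j}\bigl(\norm{h_k}-\norm{h_j}\bigr)
\le\ell_k\norm{h_k}-\ell_j\norm{h_j}
\le|\ip{z_j}{U(h_k-h_j)}|
\le\frac{B\norm{z_j}\norm{h_k-h_j}}{\sqrt L}.
\]
This contradicts \eqref{eq:K}. A zero query has answer zero in both runs. By
induction, all the answers and the outputs coincide.

\item \emph{The output.} Let $V:=\spn\{h_1,\ldots,h_N\}$. Then
$V\cap f_N^\perp=\spn\{h_1,\ldots,h_r\}$. By (P3) and the compactness of
$\{\Psi\le0\}$, there is an $\eta'>0$, independent of $L$, such that
\begin{equation}\label{eq:sep}
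\Psi(\tilde x)\le0\ \Longrightarrow\
d(\tilde x,V)+|\ip{\tilde x}{f_N}|\ge\eta'.
\end{equation}
Put $R:=\norm{h_0}+\norm{h_0-h_N}$, and fix $\varepsilon\in(0,1/2)$ with
$2R\varepsilon<\eta'/2$. Each entry of $U$ has fourth moment $3/(L(L+2))$, so
the largest entry in absolute value tends to zero in probability as
$L\to\infty$. For large $L$, with probability at least $1-\delta/2$, we
therefore have
\begin{equation}\label{eq:inc}
\norm{U^\top s}\le\varepsilon\norm{s}\quad\text{for every $mK$-sparse
$s\in\R^L$.}
\end{equation}

Assume \eqref{eq:good} and \eqref{eq:inc}, and suppose that the output
$x=z_N$ satisfies both conditions in the theorem. Then
$\norm{z-x}\le\norm{z-a}$, so $\norm{x}\le R$. Since $x\in\Sigma_m$, we can
write $x=Uh+s$, with $h\in V$ and $s$ an $mK$-sparse vector. We have
$\norm{x}\ge\norm{(I-UU^\top)s}\ge\norm{s}/2$, so $\norm{s}\le2R$. Put
$\tilde x:=U^\top x=h+U^\top s$. The map $U^\top$ is nonexpansive and sends
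$z,a$ to $h_0,h_N$, while $\norm{z-a}=\norm{h_0-h_N}$. Hence
$\Psi(\tilde x)\le0$. On the other hand, \eqref{eq:inc} and \eqref{eq:good}
with $j=N$ give
\[
d(\tilde x,V)+|\ip{\tilde x}{f_N}|\le2R\varepsilon+\frac{BR}{\sqrt L}<\eta'
\]
for large $L$. This contradicts \eqref{eq:sep}. The procedure can thus succeed
only if \eqref{eq:good} or \eqref{eq:inc} fails, which has probability at most
$\delta$. \qed
\end{enumerate}

\section{Proof of Theorem~\ref{thm:algo}}\label{app:algo}

For $a\in\Sigma$, write $e:=a_n-a$, $e':=a_{n+1}-a$, $\Delta:=a_{n+1}-a_n$ and
$g:=\nabla\Theta_n(a_n)$. If $T$ is $\rho$-Pythagorean, then \eqref{eq:def}
with $z=a_n-\mu g$ reads
\begin{equation}\label{eq:basic}
\rho\norm{e'}^2\le\norm{e}^2-2\mu\ip{g}{e}-\norm{\Delta}^2-2\mu\ip{g}{\Delta}.
\end{equation}

\begin{enumerate}[leftmargin=0pt,itemindent=20pt]
\item Assumption~\ref{ass}.1 and $\mu=1/\beta$ give
\[
\norm{\Delta}^2+2\mu\ip{g}{\Delta}\ge2\mu\bigl(\Theta_n(a_{n+1})
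-\Theta_n(a_n)\bigr),\qquad
\ip{g}{e}\ge\Theta_n(a_n)-\Theta_n(a)+\tfrac\alpha2\norm{e}^2.
\]
Insert these into \eqref{eq:basic} with $\rho=1-1/\kappa$. The result is
$\Theta_n(a_{n+1})-\Theta_n(a)\le\frac{\beta-\alpha}2(\norm{e}^2-\norm{e'}^2)$,
and summing over $n$ proves \eqref{eq:regret}.

\item By \eqref{eq:conc}, there are $z$ and $a\in\Sigma$ such that $x:=T(z)$
satisfies $2\beta\ip{a-x}{z-x}>\alpha\norm{a-x}^2$. Take $a_0:=x$ and, for all
$n$,
\[
\Theta_n(b):=\beta\ip{x-z}{b-x}+\tfrac\alpha2\norm{b-x}^2.
\]
Assumption~\ref{ass}.1 holds, and $x-\mu\nabla\Theta_n(x)=z$. Hence $a_n=x$
for all $n$, whereas $\Theta_n(a)<0=\Theta_n(x)$.

\item Take $a=a_{*,n}$. We have
$a_n-P_{S_i}(a_n)=(u_i^\top a_n-y_i-t_i)u_i/\norm{u_i}^2$ for some $t_i$ with
$|t_i|\le\epsilon_i$. Therefore $g=G_ne-k$, where
\[
k:=\frac1q\sum_{i\in\mathcal{J}_n}(y_i-u_i^\top a+t_i)\frac{u_i}{\norm{u_i}^2}.
\]
The subspace $\spn\{e,e'\}$ is contained in $\mathcal{S}_{2r+1}$. On it, the
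symmetric bilinear form of $I-\mu G_n$ has norm at most
$(\kappa-1)/(\kappa+1)$. The Cauchy--Schwarz inequality also gives
$|\ip{k}{e'}|\le\nu_n\ip{e'}{G_ne'}^{1/2}\le\nu_n\sqrt\beta\norm{e'}$. By
\eqref{eq:coco},
\[
\frac{1+\rho}{2}\norm{e'}^2\le\ip{e'}{(I-\mu G_n)e+\mu k}
\le\Bigl(\frac{\kappa-1}{\kappa+1}\norm{e}+\mu\sqrt\beta\,\nu_n\Bigr)\norm{e'}.
\]
Now $\mu\le2/\beta$, $\rho\ge0$ and the triangle inequality give
\eqref{eq:track}. Finally, $\theta<1$ is equivalent to $(1-\rho)(\kappa+1)<4$.
We have $1-\rho=2/(r+1)$ for AT, and $1-\rho\le\pi^2/(2(r+1))$ for RT.

\item Take $a=a_*$, condition on the earlier blocks, and write $C:=C_n$ and
$D:=r(K+\ln M)$. Then $g=\frac1q\sum_is_iu_i$, where the variables
$s_i:=u_i^\top e-v_i$ are independent $\mathcal{N}(0,s^2)$, with
$s^2:=e^\top Ce+\sigma^2$. The vector $h:=g-Ce$ has mean zero. The increment
$\Delta$ lies in $\Sigma_{2r}$, a union of at most $M^{2r}$ subspaces $V$ of
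dimension at most $2rK$. Let $\norm{h}_*:=\max_V\norm{P_Vh}$. We claim that
\begin{equation}\label{eq:noise}
\E\norm{h}_*^2\le16\beta s^2D/q.
\end{equation}
This is trivial if $s=0$. Otherwise $\tilde u_i:=u_i-(s_i/s^2)Ce$ is a
centered Gaussian vector, independent of $s_i$, with covariance at most
$\beta I$. We have $h=h'+h''$, where
\[
h':=\Bigl(\frac{1}{qs^2}\sum_is_i^2-1\Bigr)Ce,\qquad
h'':=\frac1q\sum_is_i\tilde u_i.
\]
First, $\E\norm{h'}^2=2\norm{Ce}^2/q\le2\beta s^2/q$. Second, given the $s_i$,
the vector $h''$ is centered Gaussian with covariance at most $\omega^2I$,
where $\omega^2:=\beta q^{-2}\sum_is_i^2$. For each $V$, the conditional mean
of $\exp(\norm{P_Vh''}^2/(4\omega^2))$ is at most $2^{rK}$. By Jensen's
inequality, the conditional mean of $\norm{h''}_*^2$ is at most
$4\omega^2\ln(M^{2r}2^{rK})$. Since $\E\omega^2=\beta s^2/q$, we get
$\E\norm{h}_*^2\le2(\beta s^2/q)(2+8r\ln M+3rK)$, which implies
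\eqref{eq:noise}.

Because $\Delta\in\Sigma_{2r}$,
\[
-\norm{\Delta}^2-2\mu\ip{g}{\Delta}\le\mu^2\bigl(\norm{Ce}+\norm{h}_*\bigr)^2
\le2\mu^2\bigl(\beta\,e^\top Ce+\norm{h}_*^2\bigr).
\]
Take conditional expectations in \eqref{eq:basic}, and use $\mu=1/(4\beta)$
and $q\ge16D$:
\[
\rho_r\E\norm{e'}^2\le\norm{e}^2-\frac{3\mu}2e^\top Ce
+\frac{8\mu D}{q}\bigl(e^\top Ce+\sigma^2\bigr)
\le\Bigl(1-\frac1{4\kappa}\Bigr)\norm{e}^2+\frac{2D\sigma^2}{\beta q}.
\]
Since $r\ge40\kappa$, we have $\rho_r\ge1-1/(8\kappa)\ge7/8$. Hence
\[
\E\norm{e'}^2\le\Bigl(1-\frac1{8\kappa}\Bigr)\norm{e}^2
+\frac{16D\sigma^2}{7\beta q}.
\]
Taking full expectations and iterating proves the claim, because $128/7<19$.
\qed
\end{enumerate}

\end{document}
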